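# CALIBRATE WHERE THE POLICY WILL ACT: EXACT AND SAMPLE-OPTIMAL CLOSED-LOOP COVERAGE FOR ADAPTIVE-COMPUTE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that obeys a conformal stopping certificate changes the states on which the certificate must hold. For remaining-gain stopping, finite-sample coverage is known under exchangeability, while the existing guarantee under the policy's own occupancy requires exact population quantiles. We calibrate a single threshold from finitely many episodes so that coverage, simultaneously across depths and under the selected policy's own state law, is exactly $1-\alpha$. No continuity, monotonicity, sensitivity bound or grid is assumed. With $K$ depths and discount $\gamma$, the realized coverage is within $\eta$ of nominal with probability $1-\delta$ after an expected

$$O\left(\frac{\alpha}{\eta^2}\Big(\frac{\log K\,\log(1/\alpha)}{1-\gamma}+\log\frac1\delta\Big)\right)$$

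episodes. A lower bound matches this expression in all five parameters, up to a universal constant. Any method with a bounded number of recalibration rounds needs exponentially many episodes in the horizon. The return bound for certified stopping becomes a finite-sample guarantee.

## 1 INTRODUCTION

A recurrent policy can save computation by acting before its last iteration. RARE² (Anonymous, 2027) stops once a conformal upper bound on the gain from further iterations falls below a tolerance. Its main theorem states that the bounds hold at all depths with probability at least $1-\alpha$, provided the deployment state is exchangeable with the calibration states.

In control, this hypothesis generally fails. The quantile determines the exit depth, the depth determines the action, and the action determines the next state. On CartPole, that paper reports deployed coverage of 84.1% at a nominal 95%, and 99.7% after recalibration. Its Proposition 6 restores coverage for an iteration on population quantiles, but gives neither a finite-sample guarantee nor a limit on overcoverage. Can a policy be calibrated tightly on the states that it will itself produce?

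We show that it can, and determine the cost. Miscoverage, as a function of the quantile, can jump and oscillate exponentially often in the horizon. However, an episode depends on the quantile only through comparisons with numbers that the episode reveals. We use these numbers as pivots in a noisy search, and then remove the remaining bias exactly.

We prove exact marginal coverage at every episode budget, two-sided concentration of the realized coverage, and a matching lower bound. Relative to split conformal prediction, feedback replaces $\log(1/\delta)$ by $H\log K+\log(1/\delta)$, where $H$ is the effective horizon. The procedure can also certify all decisions of an episode at once.

## 2 RELATED WORK

Split conformal prediction has marginal coverage under exchangeability (Vovk et al., 2005). For independent data, its realized coverage concentrates at rate $\sqrt{\alpha/n}$ (Vovk, 2012). Certified early exit (Schuster et al., 2021; Jazbec et al., 2024) treats the input law as fixed. We take the remaining-gain target, the score, the stop rule and the return argument from Anonymous (2027), and replace the calibration step.

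Calibration under performativity (Perdomo et al., 2020) is the closest setting. Li et al. (2025) control risk under a Wasserstein sensitivity bound. Mahrous & Di Pietro (2026) obtain excess miscoverage $\tilde O(n^{-1/2})$ when total-variation sensitivity is below one. Their impossibility result for stronger feedback concerns the law at an unknown equilibrium, whereas we cover the law induced by the returned rule. Prinster et al. (2026) require mutually absolutely continuous policies and incur a stability term. Hard stop rules can have infinite sensitivity and mutually singular trajectory laws.

Learn Then Test (Angelopoulos et al., 2021) certifies members of a fixed candidate list, but the list need not contain a tight candidate. Risk control for non-monotone losses (Angelopoulos, 2026; Aldirawi et al., 2026) observes each sample's whole loss curve and uses a grid, stability or further structure. Adaptive conformal inference (Gibbs & Candès, 2021) controls average error along a changing sequence of thresholds. Fresh data for each stage, as in forward training (Ross & Bagnell, 2010) and sequential conformal calibration (Yang et al., 2026), yield one threshold per stage. We return one threshold for use at every step.

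Our search builds on several known ideas. Using a computation's own comparisons as pivots is parametric search (Megiddo, 1983), and weighting them geometrically by depth is due to Cole (1987). Backtracking under noise follows Feige et al. (1994) and Karp & Kleinberg (2007); Gretta & Price (2023) give sharp bounds for a known finite list of monotone coins. Here the list is unknown and infinite, the coins are not monotone, and the computation is random and cannot be replayed. Our variance reduction resembles multilevel Monte Carlo (Giles, 2008). The debiasing step combines the error feedback of Gibbs & Candès (2021) with random stopping, as in Bernoulli factories (Keane & O'Brien, 1994). The lower bound embeds noisy binary search in an MDP.

## 3 CLOSED-LOOP CALIBRATION

### 3.1 PREFIXES, THRESHOLDS AND EPISODES

A frozen policy has prefix actions $a_1(x),\dots,a_K(x)$, with $K\ge2$. A reference utility $u$ defines the remaining gain $G_k(x)=\max_{j>k}[u(x,a_j)-u(x,a_k)]_+$, with $G_K=0$. At depth $k<K$, the certificate inspects finitely many targets $T_i$, $i\in\mathcal I_k$, whose maximum is $G_k$. This covers both the scalar and the lattice head.

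A quantile $q$ gives bounds $U_i=\hat\mu_i+q\hat\sigma_i$, where the head $(\hat\mu_i,\hat\sigma_i)$ is fixed and $\hat\sigma_i>0$. For a fixed tolerance $\varepsilon\ge0$, define

$$S(x)=\max_i\frac{T_i(x)-\hat\mu_i(x)}{\hat\sigma_i(x)},\qquad b_k(x)=\min_{i\in\mathcal I_k}\frac{\varepsilon-\hat\mu_i(x)}{\hat\sigma_i(x)}.$$

All bounds hold when $S(x)\le q$, and exit at depth $k$ is permitted when $q\le b_k(x)$.

Exact coverage requires tie-breaking. A *threshold* is a pair $\theta=(q,p)\in\mathbb R\times[0,1]$, ordered lexicographically, or one of $\pm\infty$. Each episode draws one uniform $V\in[0,1]$. The $K$ *marks* of a state $x$ are

$$(S(x),V),\ (b_1(x),V),\ \dots,\ (b_{K-1}(x),V).$$

The policy $\pi_\theta$ exits at the first depth $\tau$ with $(b_\tau(x),V)\ge\theta$, or at $K$ if there is none. The state is *covered* if $(S(x),V)<\theta$, which implies $T_i(x)\le U_i(x)$ for all $i$. Apart from ties, this is the RARE² rule with quantile $q$.

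The environment is an unknown MDP on a standard Borel space. An episode visits states $X_1,\dots,X_L$ and then terminates. Its loss $Y$ is either the indicator that $X_L$ is uncovered, or the indicator that some $X_t$ is uncovered. Write

$$f(\theta)=\mathbb E_\theta Y,\qquad f(-\infty)=1,\quad f(+\infty)=0.$$

We assume only that a known integer $H\ge1$ satisfies

$$\Pr\nolimits_\theta(L>jH)\le\alpha^j\qquad\text{for all }\theta\text{ and all integers }j\ge1.\tag{1}$$

Episodes of length at most $H$ satisfy (1). In the *discounted case*, the episode ends independently with probability $1-\gamma$ after each step. Then $X_L$ has the normalized discounted occupancy $d^{\pi_\theta}$, and we take $H=\lceil\log\alpha/\log\gamma\rceil$.

A calibration procedure repeatedly chooses a threshold, runs a fresh episode and observes its marks. It needs no resets to intermediate states and no shared random seeds.

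### 3.2 BRACKETS AND PIVOTS

A *bracket* is an interval of thresholds $I=[l,r]$, possibly a single point. A mark $z$ is *inside* $I$ if $l\le z<r$. An episode *hits* $I$ when it reaches a state with a mark inside $I$. For $\theta\in I$, set

$$m(I)=\Pr\nolimits_\theta(\text{hit }I),\quad \phi(I)=\mathbb E_\theta[Y\mathbf 1\{\text{no hit}\}],\quad g_I(\theta)=\mathbb E_\theta[Y\mathbf 1\{\text{hit }I\}].$$

Neither $m(I)$ nor $\phi(I)$ depends on $\theta$ (Appendix A.1). Hence

$$f(\theta)=\phi(I)+g_I(\theta),\qquad 0\le g_I(\theta)\le m(I).\tag{2}$$

To draw a *pivot* for $I$ with parameters $(N,h)$, run $N$ episodes at $r$. From each episode whose first hit occurs at a time $t\le h$, collect the marks of $X_t$ inside $I$, with multiplicity. Give each of them weight $(2K)^{h-t}$. The pivot is the smallest weighted median of the collected marks. If none were collected, there is no pivot.

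### 3.3 STAGED SEARCH

A *stage* takes a bracket $I=[l,r]$, a level $\beta$ and parameters $(v,\zeta,h,\delta')$. It sets $N=\lceil24/v\rceil$ and $\bar\psi=\log N+h\log(2K)$. A *reading* at $\theta$ is the average of $Y\mathbf 1\{\text{hit }I\}$ over $\lceil200v/\zeta^2\rceil$ fresh episodes. It is *high* if it exceeds $\beta$, and *low* otherwise. A left endpoint equal to $l$, or a right endpoint equal to $r$, is *inherited* and passes every check without a reading.

Start a stack and a list, each containing $I$. Perform $\lceil6(40\bar\psi+1)\rceil$ rounds of the following walk, where $[l',r']$ is the top of the stack.

1. Check that $l'$ reads high and $r'$ reads low. If the check fails, pop the stack and end the round.
2. Draw a pivot $z$ for $[l',r']$. If there is none, end the round.
3. Push $[z,r']$ if $z$ reads high, and $[l',z]$ otherwise. Add the pushed bracket and $[z,z]$ to the list.

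Run this walk independently $\lceil\log_2(2/\delta')\rceil$ times, and treat each listed bracket $[l',r']$ as a bandit arm. A pull pays one if three fresh checks all pass:

- a reading at $l'$ exceeds $\beta-2\zeta$;
- a reading at $r'$ is below $\beta+2\zeta$;
- among $\lceil7200/v\rceil$ episodes at $r'$, the fraction hitting $[l',r']$ is below $v/3$.

The stage returns the arm chosen by median elimination (Even-Dar et al., 2006) with accuracy $1/2$ and failure probability $\delta'/2$.

A *search* for a target $\beta^\star\in[0,2\alpha]$ at accuracy $\xi\le\alpha$ starts from $I_0=[-\infty,+\infty]$ and $\beta_0=\beta^\star$. Stage $j=0,1,\dots$ uses $I_j$, $\beta_j$ and

$$v_j=3\alpha2^{-j},\qquad \zeta_j=\xi2^{-j/4}/20,\qquad h_j=(j+3)H,\qquad \delta_j=2^{-j-3},$$

and returns $I_{j+1}$. Average $Y\mathbf 1\{\text{hit }I_j\text{ but not }I_{j+1}\}$ over $\lceil3v_j\zeta_j^{-2}\log(2/\delta_j)\rceil$ fresh episodes at the right endpoint of $I_{j+1}$. Subtract this average from $\beta_j$ to obtain $\beta_{j+1}$. At the first $j$ with $v_j\le\xi/2$, stop and return the right endpoint of $I_j$.

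### 3.4 EXACT DEBIASING

For each target $\beta^\pm=\alpha\pm3\eta/4$, repeat the search at accuracy $\eta/12$ until a fresh test accepts its output (Appendix A.4). Call the accepted thresholds $\theta^\pm$. Set

$$\Lambda=2\log(8/\delta),\qquad w=\frac{\eta^2}{48\alpha\Lambda},\qquad A=\alpha.$$

The variable $A$ is the miscoverage that the rest of the procedure must deliver on average. To *fall back* is to return $-\infty$ with probability $A$ and $+\infty$ otherwise. Repeat the following steps.

1. If $|A-\alpha|>\eta/4$, fall back.
2. Choose $\theta=\theta^+$ if $A\ge\alpha$, and $\theta=\theta^-$ otherwise.
3. With probability $w/(1+w)$, return $\theta$. Otherwise run one episode at $\theta$ and update $A\leftarrow A+w(A-Y)$.

Denote the output by $\hat\theta$. If an episode budget is imposed and runs out, fall back with the current $A$, which is $\alpha$ during the search.

## 4 GUARANTEES

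Appendix A contains the proofs. Throughout, $C$ and $c$ are positive universal constants, and $D=H\log K+\log(1/\alpha)$.

**Theorem 1 (Closed-loop simultaneous coverage).** *Let $0<\eta\le\alpha\le1/2$ and $0<\delta<1$. For every MDP, prefix policy, utility, head and tolerance satisfying (1), and for either loss:*

*(a) With any episode budget, or with none, $\mathbb Ef(\hat\theta)=\alpha$.*

*(b) Without a budget, $\Pr(|f(\hat\theta)-\alpha|\le\eta)\ge1-\delta$, and the expected number of episodes is at most*

$$C\,\frac{\alpha}{\eta^2}\Big(D+\log\frac1\delta\Big).$$

In the discounted case, part (a) gives

$$\Pr\big(T_i(X)\le U_i(X)\ \ \forall i\big)\ge1-\alpha,\qquad X\sim d^{\pi_{\hat\theta}},$$

jointly over calibration and deployment. This is the conclusion of the main theorem of Anonymous (2027), now for a state produced by the calibrated policy. With the second loss, it holds for all states of the episode simultaneously.

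At very small budgets, part (a) relies on the fallback, much as split conformal prediction returns $+\infty$. Part (b) shows that the realized threshold is itself tight. For a fixed budget $n\ge CD/\alpha$, a suitable choice of $\eta,\delta$ and Markov's inequality give $|f(\hat\theta)-\alpha|\le C\sqrt{\alpha D/n}$ with probability at least $0.9$. There is no logarithmic factor in $n$.

**Corollary 2 (Stopping risk and return).** *In the discounted case, $\Pr(G_\tau(X)>\varepsilon)\le\alpha$ for $X\sim d^{\pi_{\hat\theta}}$. Suppose also that $u=Q^{\pi_K}$ for the full-depth policy $\pi_K$, and that gains are at most $B$, with $B\ge\varepsilon$. Then at every budget the discounted return $J$ satisfies*

$$\mathbb E\big[J(\pi_K)-J(\pi_{\hat\theta})\big]\le\frac{(1-\alpha)\varepsilon+\alpha B}{1-\gamma}.$$

*Without a budget, the realized return gap obeys the same bound with $\alpha+\eta$ in place of $\alpha$, with probability at least $1-\delta$.*

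The lower bounds allow the procedure to know the policy, head and utility, and to take arbitrary actions during calibration. They do not require exact marginal coverage.

**Theorem 3 (Optimality).** *Let $\alpha\le1/4$, $\eta\le\alpha/4$ and $\delta\le1/4$. Suppose episodes have fixed length $H\ge2$, or are discounted with $\gamma\ge1/2$. Any procedure with $\Pr(|f(\hat\theta)-\alpha|\le\eta)\ge1-\delta$ on every instance uses, on some instance, at least*

$$c\,\frac{\alpha}{\eta^2}\Big(H\log K+\log\frac1\delta\Big)$$

*episodes in expectation.*

For fixed length, the bounds match whenever $K^H\ge1/\alpha$. In the discounted case this inequality is automatic, so the minimax expected number of episodes is

$$\Theta\left(\frac{\alpha}{\eta^2}\Big(\frac{\log K\,\log(1/\alpha)}{1-\gamma}+\log\frac1\delta\Big)\right).$$

**Proposition 4 (Few recalibration rounds).** *In the setting of Theorem 3, suppose the procedure uses at most $n$ episodes in $R$ batches, and fixes the policies of each batch before the batch starts. Then $(2n+1)^R\ge K^{H/6}/8$.*

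Thus any method whose calibration policies are fixed in advance needs exponentially many episodes to be tight. So does any bounded number of occupancy-recalibration rounds.

## 5 LIMITATIONS AND CONCLUSION

The results are theoretical, and the constants are large. Calibration needs independent episodes and executes policies that are not yet certified, so it belongs in a simulator or a safe test environment. The tolerance must be fixed beforehand, because changing it changes the occupancy. When several thresholds have nominal coverage, the procedure need not return the cheapest. The lower bounds concern a single threshold and do not apply to time-varying schedules.

Within this scope, a remaining-gain certificate needs no exchangeability between calibration and deployment states. It can be calibrated exactly under its own occupancy, at a cost determined up to constants.

## A PROOFS

### A.1 BRACKETS AND PIVOTS

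For the analysis only, couple the episodes at all thresholds by using the same $V$ and the same random variables to drive the environment. A mark that is not inside $I=[l,r]$ compares in the same way with every $\theta\in I$. By induction on time, all $\theta\in I$ therefore produce the same states up to and including the first hit. If there is no hit, they produce the same episode and the same loss. This proves that $m(I)$ and $\phi(I)$ are well defined, and gives (2). For $\theta\in I'\subseteq I$, it also gives

$$\phi(I')-\phi(I)=\mathbb E_\theta\big[Y\mathbf 1\{\text{hit }I\text{ but not }I'\}\big].\tag{3}$$

Let $W_I$ be the total weight collected when drawing a pivot for $I$, and let $\psi(I)=\mathbb E\log(1+W_I)$.

**Lemma 5 (Pivot progress).** *Let $N=\lceil24/v\rceil$, and suppose $\Pr_\theta(L>h)\le v/12$ for all $\theta$. Then $\psi$ is nondecreasing under inclusion, and $0\le\psi\le\bar\psi$. If $I=[l,r]$ has $m(I)>v/6$, then with probability at least $2/5$ there is a pivot $z$ and*

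$$\max\{\psi([l,z]),\psi([z,r])\}\le\psi(I)-1/40.$$

*Proof.* The upper bound follows from $W_I\le NK(2K)^{h-1}$.

Fix $I'\subseteq I$ and run a batch at a threshold in $I'$. By the coupling, this batch realizes both $W_I$ and $W_{I'}$. An episode that does not hit $I$ by time $h$ contributes to neither. Consider one that first hits $I$ at time $t\le h$.

- If one of its collected marks is inside $I'$, its contribution drops by the weight of its collected marks outside $I'$.
- Otherwise it can hit $I'$ only later. Its new contribution is at most $K(2K)^{h-t-1}$, which is half the weight of one old mark.

In both cases the contribution drops by at least half the weight of its collected marks outside $I'$. In particular $W_{I'}\le W_I$, which proves monotonicity.

Suppose this batch's pivot for $I$ exists and is not inside $I'$. Then at least half the weight is outside $I'$, so $W_{I'}\le\frac34W_I$. Since $W_I\ge1$, we get $1+W_{I'}\le\frac78(1+W_I)$. Hence

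$$\psi(I)-\psi(I')\ge\log(8/7)\,\Pr(\text{the pivot for }I\text{ exists and is not inside }I').\tag{4}$$

If $m(I)>v/6$, each episode hits by time $h$ with probability at least $v/12$. A pivot then exists with probability at least $1-e^{-2}>4/5$.

Conditionally on existence, let $F(z)$ be the probability that an independent pivot is below $z$. Independent pivots are almost surely distinct, because their second coordinates come from independent uniforms. By symmetry, $\mathbb EF(z)^j=1/(j+1)$ for every $j\ge1$, so $F(z)$ is uniform. Thus with probability at least $2/5$ a pivot exists and $F(z)\in[1/4,3/4]$. For either child bracket, (4) then gives a drop of at least $\log(8/7)\cdot\frac45\cdot\frac14>1/40$. □

### A.2 ONE STAGE

**Lemma 6 (Comparisons).** *Let $0<\zeta\le v$, and let $Z\in[0,1]$ have mean $g$. Suppose $\min\{g,\beta\}\le v$ and $|g-\beta|\ge\zeta$. With probability at least $0.99$, the average of $\lceil200v/\zeta^2\rceil$ independent copies of $Z$ lies strictly on the same side of $\beta$ as $g$.*

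*Proof.* We have $\operatorname{Var}Z\le g\le v+|g-\beta|$. Hence $\operatorname{Var}Z/(g-\beta)^2\le v/\zeta^2+1/\zeta\le2v/\zeta^2$. Apply Chebyshev's inequality. □

Fix a stage with input $I=[l,r]$, and write $g=g_I$. Call $I'=[l',r']\subseteq I$ *$\nu$-accurate* if all three of the following hold:

- $m(I')\le\nu v/6$;
- $l'$ is inherited or $g(l')\ge\beta-\nu\zeta$;
- $r'$ is inherited or $g(r')\le\beta+\nu\zeta$.

**Lemma 7 (Stage guarantee).** *Suppose $0<\zeta\le v\le3/2$ and $\Pr_\theta(L>h)\le v/12$ for all $\theta$. The stage uses at most $C\bar\psi\,v\zeta^{-2}\log^2(2/\delta')$ episodes. If $m(I)\le v$ or $\beta+2\zeta\le v$, it returns a 3-accurate bracket with probability at least $1-\delta'$.*

*Proof.* Either alternative in the hypothesis makes Lemma 6 applicable to readings compared with $\beta$ or $\beta\pm2\zeta$.

*The walk lists a 1-accurate bracket.* Call a pivot $z$ *close* if $|g(z)-\beta|\le\zeta$. Call $[l',r']$ *sound* if $l'$ is inherited or $g(l')>\beta$, and $r'$ is inherited or $g(r')\le\beta$.

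Let $\sigma$ be the number of rounds until the list first contains a 1-accurate bracket, in a walk continued indefinitely. A close pivot makes $[z,z]$ 1-accurate, and a sound bracket with $m\le v/6$ is also 1-accurate. Therefore, at the start of each round up to $\sigma$, no earlier pivot is close and every sound bracket on the stack has $m>v/6$.

Give $I$ credit zero; it is never popped. Give each pushed bracket a credit by the first rule that applies:

- $+1$ if its pivot is close;
- $-1$ if it is not sound;
- $+1$ if its $\psi$ is at least $1/40$ below that of the bracket beneath it;
- $0$ otherwise.

The total credit on the stack changes by at most one per round. The stack is nested, so by Lemma 5 the total is at most $40\bar\psi+1$ up to and including round $\sigma$.

Consider any round up to $\sigma$, conditionally on the past. If the top bracket is unsound, one of its non-inherited endpoints is on the wrong side of $\beta$ by more than $\zeta$. The bracket is popped with probability at least $0.99$, which raises the total by one. The expected change is at least $0.98$.

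Now suppose the top bracket is sound. With probability at least $0.97$, all of the round's readings at points that are not close are correct. On this event there is no pop, and any pushed bracket is sound or has a close pivot, so the total does not fall. Regard the pivot batch as drawn in advance. If the event of Lemma 5 also occurs, the total rises by one. The expected change is therefore at least $(0.4-0.03)-0.03>1/3$.

Summing these expected changes gives $\mathbb E\min\{\sigma,t\}\le3(40\bar\psi+1)$ for every $t$. By Markov's inequality, each walk lists a 1-accurate bracket with probability at least $1/2$. The pooled list contains one with probability at least $1-\delta'/2$.

*Selection.* By Lemma 6, a 1-accurate arm has mean reward at least $0.97$, and an arm that is not 3-accurate has mean reward at most $0.01$. For the third check, the lemma is used with level $v/3$ and margin $v/6$.

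Given $M$ arms with binary rewards, median elimination makes $O(M\epsilon^{-2}\log(2/\delta''))$ pulls. With probability at least $1-\delta''$, it returns an arm whose mean is within $\epsilon$ of the best (Even-Dar et al., 2006). With $\epsilon=1/2$ and $\delta''=\delta'/2$, that arm is 3-accurate.

Finally, the numbers of rounds and of arms are $O(\bar\psi\log(2/\delta'))$. Each round or pull uses $O(v/\zeta^2+1/v)=O(v/\zeta^2)$ episodes. □

### A.3 THE SEARCH

**Lemma 8 (Search guarantee).** *The search uses at most $C\alpha D/\xi^2$ episodes. With probability at least $1/2$, its output satisfies $|f(\theta)-\beta^\star|\le\xi$.*

*Proof.* Every executed stage has $v_j>\xi/2\ge\zeta_j$. By (1),

$$\Pr\nolimits_\theta(L>h_j)\le\alpha^{j+3}\le\alpha2^{-j-2}=v_j/12.$$

Also $\sum_j\zeta_j\le\xi/3$ and $3\zeta_j\le\xi/6$.

Write $I_j=[l_j,r_j]$. We show inductively that, outside failure events of probability $2\delta_j$ at stage $j$,

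$$|\beta_j+\phi(I_j)-\beta^\star|\le\sum_{i<j}\zeta_i,\qquad f(l_j)\ge\beta^\star-\frac\xi2,\qquad f(r_j)\le\beta^\star+\frac\xi2,\tag{5}$$

and $m(I_j)\le v_j$ for $j\ge1$. At $j=0$, (5) holds because $\phi(I_0)=0$, $f(-\infty)=1$ and $f(+\infty)=0$.

Lemma 7 applies at $j=0$ since $\beta_0+2\zeta_0\le3\alpha=v_0$. It applies at later stages since $m(I_j)\le v_j$. Except with probability $\delta_j$, the bracket $I_{j+1}$ is thus 3-accurate, and $m(I_{j+1})\le v_j/2=v_{j+1}$. An inherited endpoint keeps its inequality in (5). A new left endpoint satisfies, by (2),

$$f(l_{j+1})\ge\phi(I_j)+\beta_j-3\zeta_j\ge\beta^\star-\xi/2.$$

The right endpoint is symmetric.

By (3), the variable averaged after the stage has mean $\phi(I_{j+1})-\phi(I_j)$. For $j\ge1$, this mean is at most $m(I_j)\le v_j$. For $j=0$, it is $\phi(I_1)\le f(r_1)\le3\alpha=v_0$. The variable lies in $[0,1]$, so its variance is at most $v_j$. By Bernstein's inequality, the average errs by more than $\zeta_j$ with probability at most $\delta_j$. This completes the induction. The total failure probability is at most $2\sum_j\delta_j\le1/2$.

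At termination, $m(I_j)\le\xi/2$. By (2) and (5),

$$\beta^\star-\xi\le f(l_j)-\xi/2\le f(r_j)\le\beta^\star+\xi/2.$$

For the cost, stage $j$ has $\bar\psi=O((j+1)D)$ and $v_j/\zeta_j^2=1200\,\alpha2^{-j/2}/\xi^2$. The total is at most

$$C\,\frac{\alpha D}{\xi^2}\sum_{j\ge0}(j+1)^32^{-j/2},$$

and the series converges. □

### A.4 CLOSED-LOOP SIMULTANEOUS COVERAGE

*Proof of Theorem 1.* **Acceptance.** To test a search output $\theta$ for the target $\beta\in\{\beta^-,\beta^+\}$, compare $f(\theta)$ with each of the levels $\beta\pm\eta/6$. Use Lemma 6 with $v=2\alpha$ and $\zeta=\eta/12$. Take the majority of $O(\log(2/\delta))$ repetitions, so that each comparison errs with probability at most $\delta/32$ when its margin condition holds. Accept if $f(\theta)$ is reported to lie between the two levels.

A threshold within $\eta/12$ of the target is accepted with probability at least $1-\delta/16$. One farther than $\eta/4$ is accepted with probability at most $\delta/16$. By Lemma 8, the expected number of attempts per target is at most four. So an inaccurate threshold is accepted with probability at most $\delta/4$ per target. With probability at least $1-\delta/2$,

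$$f(\theta^+)\in[\alpha+\eta/2,\ \alpha+\eta],\qquad f(\theta^-)\in[\alpha-\eta,\ \alpha-\eta/2].\tag{6}$$

The expected cost so far is $O(\alpha(D+\log(1/\delta))/\eta^2)$. The debiasing loop makes at most $1/w=48\alpha\Lambda/\eta^2$ updates in expectation. This proves the episode bound and almost sure termination.

**Exactness.** Condition on any $\theta^\pm$, whether or not (6) holds. An update starts within $\eta/4$ of $\alpha$ and moves $A$ by at most $w\le\eta/4$, so $A\in[0,1]$ throughout.

Consider the process that equals $A$ while the loop runs and $f(\hat\theta)$ once it has returned. A fallback has expected miscoverage $A$, because $f(-\infty)=1$ and $f(+\infty)=0$. After any other iteration, the expected value of the process is

$$\frac w{1+w}f(\theta)+\frac1{1+w}\big(A+w(A-f(\theta))\big)=A.$$

The process is a bounded martingale started at $\alpha$, so $\mathbb Ef(\hat\theta)=\alpha$. A fallback forced by the budget, during either the search or the loop, also preserves the mean. This proves (a).

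**Concentration.** Assume (6). The output is within $\eta$ of the target unless the loop falls back. Put $\lambda=4\Lambda/\eta$ and $\kappa=\lambda w=\eta/(12\alpha)$. An update changes $x=\lambda(A-\alpha)$ by $y=\kappa(A-Y)$, where $|y|\le1$.

If $A\ge\alpha$, then $A-f(\theta^+)\le-\eta/4$. If $A<\alpha$, then $A-f(\theta^-)\ge\eta/4$. In both cases $\mathbb E(A-Y)^2\le A^2+f(\theta)\le3\alpha$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives

$$\mathbb E\cosh(x+y)-\cosh x\le-\frac{\kappa\eta}4|\sinh x|+3\alpha\kappa^2\cosh x=\frac{\kappa\eta}4e^{-|x|}\le\Lambda w.$$

The expected number of updates is at most $1/w$, so the final $x$ has $\mathbb E\cosh x\le1+\Lambda$. A fallback requires $|x|>\Lambda$. Its probability is therefore at most

$$\frac{1+\Lambda}{\cosh\Lambda}\le4e^{-\Lambda/2}=\frac\delta2.$$

Together with (6), this proves (b). □

### A.5 STOPPING RISK AND RETURN

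*Proof of Corollary 2.* At a covered state with $\tau<K$, every $i\in\mathcal I_\tau$ has $T_i\le U_i\le\varepsilon$. If $\tau=K$, the remaining gain is zero. So $G_\tau\le\varepsilon$ at every covered state, and Theorem 1(a) gives the first claim.

Given $\hat\theta$ and $V$, the deployed policy $\pi$ is stationary and deterministic. The performance-difference lemma (Kakade & Langford, 2002) states that

$$J(\pi_K)-J(\pi)=\frac1{1-\gamma}\mathbb E_{X\sim d^\pi}\big[Q^{\pi_K}(X,\pi_K(X))-Q^{\pi_K}(X,\pi(X))\big].$$

The integrand is at most $G_\tau(X)$. Averaging over $V$ bounds the return gap by $\big(\varepsilon+f(\hat\theta)(B-\varepsilon)\big)/(1-\gamma)$. Apply the two parts of Theorem 1. □

### A.6 OPTIMALITY

*Proof of Theorem 3.* Let $\bar n$ be the procedure's worst-case expected number of episodes, which we may assume finite. We use $K$ distinct prefix actions, a scalar head with $\hat\mu_k=0$, and $\varepsilon=1$. The episode length is independent of the states and actions.

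There are two absorbing states, both with $\hat\sigma_k=1$. At the *good* state all utilities are zero, so $S=0$. At the *bad* state $a_K$ has utility 3 and all other actions have utility zero, so $S=3$. The two losses coincide in every instance below.

**The confidence term.** Start in the bad state with probability $\alpha+2\eta$ in one instance and $\alpha-2\eta$ in another, and otherwise in the good state. Success requires $q\ge3$ in the first instance and $q\le0$ in the second. One episode has Kullback–Leibler divergence at most

$$\frac{16\eta^2}{(\alpha-2\eta)(1-\alpha+2\eta)}\le\frac{64\eta^2}\alpha.$$

For a sequential procedure, the expected sample size times the per-sample divergence is at least the binary divergence between the probabilities of any terminal event (Kaufmann et al., 2016, Lemma 1). Hence

$$\frac{64\eta^2}\alpha\,\bar n\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.\tag{7}$$

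**The horizon term.** For fixed length, let $d=H-1$. In the discounted case, let $d=\lfloor\log(2\alpha)/\log\gamma\rfloor$. In both cases $s=\Pr(L>d)\ge2\alpha$ and $d\ge H/6$. For the last inequality in the discounted case, put $x=\log\alpha/\log\gamma\ge2$; then $d\ge\lfloor x/2\rfloor\ge x/4$ and $H\le3x/2$.

Let $M=K^d$. The states at times $1,\dots,d$ are subintervals of $[1,2]$, starting with $[1,2]$ itself. At such a state all utilities are zero, so $S=0$. Let $b_1<\dots<b_{K-1}$ divide the interval into $K$ equal parts, and set $\hat\sigma_k=1/b_k$, so that $b_k(x)=b_k$. Action $a_k$ selects the $k$th part.

After $d$ actions, one of $M$ equal cells has been selected. Under $\pi_{(q,p)}$, it is a cell containing $q$, or the nearest end cell if $q\notin[1,2]$.

Hide an index $j^\star$, uniform among the even integers in $\{2,\dots,M-1\}$. For $M\ge4$, there are $M'\ge M/4$ choices. After cell $j$ is selected, a continuing episode enters the bad state with probability

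$$p_j=\frac{\alpha+2\eta\operatorname{sign}(j^\star-j)}s\in[0,1],$$

and the good state otherwise. If $q$ lies to the left of the closed cell $j^\star$, then $f\ge\alpha+2\eta$. If it lies to the right, then $f\le\alpha-2\eta$. The candidate closed cells are disjoint, so a successful output identifies $j^\star$.

Stop the procedure after $\lfloor4\bar n\rfloor$ episodes. By Markov's inequality, it still succeeds with probability at least $1/2$. Compare each instance with the reference instance in which every $p_j=\alpha/s$. They differ only at the transition after step $d$, which an episode reaches with probability $s$. Whatever actions are taken, each episode contributes divergence at most

$$s\cdot\frac{(2\eta/s)^2}{(\alpha/s)(1-\alpha/s)}\le\frac{8\eta^2}\alpha.$$

By the chain rule, the mutual information between $j^\star$ and the transcript is at most $32\eta^2\bar n/\alpha$. For $M\ge256$, Fano's inequality gives

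$$\frac{32\eta^2}\alpha\,\bar n\ge\frac12\log M'-\log2\ge\frac14\log M\ge\frac{H\log K}{24}.$$

Combining this with (7) proves the theorem. For $M<256$, the quantity $H\log K$ is bounded by a constant, and (7) alone suffices. □

### A.7 FEW RECALIBRATION ROUNDS

*Proof of Proposition 4.* Use the family from the horizon term. The claim is trivial for $M<8$, so assume $M\ge8$.

Fix the procedure's random choices, the episode lengths, the variables $V$, and the uniforms that decide between the absorbing states. Given the earlier observations, the cells selected in a batch do not depend on $j^\star$. The batch's observations depend on $j^\star$ only through its order relative to at most $n$ cells, which allows at most $2n+1$ patterns.

As $j^\star$ varies, there are therefore at most $(2n+1)^R$ outputs, and each is successful for at most one $j^\star$. Averaging over the fixed randomness bounds the success probability by $(2n+1)^R/M'$. This probability is at least $3/4$, so

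$$(2n+1)^R\ge\frac{3M}{16}\ge\frac{K^{H/6}}8.\qquad\square$$
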